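# A log m / log log m Memory Threshold for the Online Learning Approach to Ad Hoc Teamwork in Uniformly Random Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** Melo and Sardinha proposed an ad hoc agent that learns its task by predicting a teammate who best responds to the last $N$ steps, and that best responds in the same way itself. They bounded its prediction regret and concluded from experiments on random tasks that its payoff scales well. We determine the order of the memory that this conclusion requires. Consider at most $m^{1/3}$ tasks, each an $m\times m$ common-payoff game with independent entries uniform on $[0,1]$. Let $L=\ln m/\ln\ln m$ and $m\to\infty$. With high probability, the agent makes no prediction error after the second step. Nevertheless, if $N\le(1/2-\varepsilon)L$, its expected payoff at every step is $1/2+o(1)$, that of random play, and with high probability the team enters a cycle of length $N+1$. Conversely, for every $N$, the long-run average payoff is at least $1-2L/(N+1)-o(1)$ with high probability. Both results include the case of a known task, where the process is simultaneous fictitious play with memory $N$.

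**Keywords** ad hoc teamwork · fictitious play · bounded memory · random games

## 1 Introduction

An agent that joins an unfamiliar team has to cooperate without any prior agreement on how to do so [11]. Melo and Sardinha [7] observed that it may not even know what the team is trying to achieve. They model the candidate tasks as common-payoff matrix games, and the teammate as a best responder to the last $N$ steps. Their *online learning (OL) agent* weights each task by how well it predicts the teammate, and plays the best response that the weighted tasks recommend.

Their guarantee for this agent concerns prediction. The evidence that good prediction brings good payoff is experimental. In particular, Section 4.3 of [7] uses $N=2$, payoff matrices with independent uniform entries, and up to 50 actions, and finds little dependence on the size of the problem. It is natural to ask whether the prediction guarantee can be strengthened to a payoff guarantee, at least on this benchmark.

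We show that the answer depends on how the memory compares with
$$L=\frac{\ln m}{\ln\ln m},$$
where $m$ is the number of actions per agent. For two agents, independent uniform payoffs in $[0,1]$, at most $m^{1/3}$ tasks and $m\to\infty$, our contributions are three.

First, task identification is almost free. With high probability, the OL agent predicts every action of the teammate from the third step on.

Second, we prove a lower bound on the memory. If $N\le(1/2-\varepsilon)L$, the OL agent asymptotically earns what random play earns, whatever the horizon. This includes $N=2$, and it remains true if the agent is told the task.

Third, we prove that the order of this bound is right. With $N\ge CL$, the long-run average payoff is at least $1-2/C-o(1)$ with high probability.

## 2 Prediction and Coordination

### 2.1 How Perfect Predictors Miscoordinate

The mechanism behind the lower bound is visible in a small game.

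> **Example 1** Let $N=2$, and suppose that both agents know the payoff matrix
> $$U=\begin{pmatrix}0.20&0.99&0.90\\0.98&0.50&0.91\\0.92&0.93&0.80\end{pmatrix}.$$
> Starting from $(1,1)$, simultaneous best responses to the last two steps give $(2,2),(3,3),(1,1),(2,2),\dots$ Each agent can predict the other exactly. The team averages $0.5$, although every off-diagonal entry is at least $0.9$. ◇

Each action in the example is chosen because it fits the other agent's *past* actions. Nothing makes it fit the action chosen at the same time. The resulting poor payoff then disqualifies both actions for as long as it is remembered. After $N$ further steps it is forgotten, and both actions return together.

We show that this behavior is typical of large random tasks when the memory is short, and that a long memory confines it to a small fraction of the steps.

### 2.2 Related Work

Best-response teammates with bounded memory were studied by Stone et al. [12], whose agent knows the task and leads the teammate. That fictitious players can miscoordinate in particular games is classical [3]. Sela and Herreiner [10] compared bounded and unbounded recall in pure coordination games. For identical interests and unbounded memory, Monderer and Shapley [8] proved that the empirical frequencies approach equilibrium, and Panageas et al. [9] showed that this can take exponential time in the worst case. These results do not give the realized payoff in a random game.

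The closest result that we know is due to Ashkenazi-Golan et al. [1]. They prove that simultaneous best response in a large two-player random potential game reaches a cycle of length two with high probability. This is the case $N=1$ with a known task, and their result holds for every continuous payoff distribution. Other work on best responses in random games, such as [5, 6], also concerns responses to a single joint action. For $N\ge2$ the responses depend on sums over overlapping windows, and no longer only on the ranking of the entries. For uniform payoffs, we treat memories that grow with $m$ and find the order at which the failure disappears.

Two other lines of work are related to our proofs. Our potential function is an analogue of the energy used for threshold automata with symmetric memory, where the period also divides the memory length plus one [2]. The process also resembles the algorithms for finding a large-average submatrix analyzed by Gamarnik and Li [4], except that the diagonal is ignored and repetitions are allowed. They handle local search for submatrices of constant size by conditioning. For growing size they analyze greedy procedures, and remove the dependence in their incremental procedure by partitioning the matrix. We also use conditioning, but must handle growing $N$ without changing the process.

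## 3 The Memory Threshold

### 3.1 Notation

At step $t\ge1$ the ad hoc agent plays a row $a_t$ and the teammate simultaneously plays a column $b_t$, both in $\{1,\dots,m\}$. The memory $N$ is a positive integer or $\infty$, and may depend on $m$. The steps remembered at time $t$ are
$$I_t=\{u:\max(1,t-N)\le u<t\}.$$
An agent's *window* consists of the other agent's actions at these steps. A *best response* maximizes the total payoff against the window.

Limits are taken as $m\to\infty$. We write *w.h.p.* for "with probability tending to one", and inequalities between parameters are asserted for sufficiently large $m$.

### 3.2 Problem Formulation

**Assumption 1 (Random tasks)** *There are $M$ tasks, with $1\le M\le m^{1/3}$. All entries of their $m\times m$ payoff matrices $U_\tau$ are independent and uniform on $[0,1]$. The target task $\tau^*$ and the first joint action are independent of these matrices. At each step $t\ge2$, the teammate best responds under $U=U_{\tau^*}$.*

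Up to an affine change of scale, this is the payoff distribution of [7, Section 4.3]. Almost surely, best responses to nonempty windows are unique.

The OL agent is Algorithm 1 of [7], with the learning rate $\gamma_t=\sqrt{2\ln M/t}$ of their Theorem 1. At step 1 all actions tie and all tasks incur the same loss, so the weights are equal at step 2. At each step $t\ge2$:

- Each task $\tau$ proposes the pair formed by the two agents' best responses under $U_\tau$.
- The agent selects the pair of largest total weight, breaking ties uniformly at random. It plays the row and predicts the column.
- The weight of every task that proposed a wrong column is multiplied by $e^{-\gamma_t}$.

For $M=1$, this is simultaneous fictitious play with memory $N$.

**Proposition 1** *Under Assumption 1, for any $N$, w.h.p. the OL agent predicts $b_t$ correctly and best responds under $U$ at every step $t\ge3$.*

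*Proof* See Appendix A.2. □

### 3.3 Short Memory

**Theorem 1** *Fix $\varepsilon\in(0,1/2)$ and let $1\le N\le(1/2-\varepsilon)L$. Under Assumption 1, the OL agent satisfies*
$$\sup_{t\ge1}\left|\mathbb E[U(a_t,b_t)]-\tfrac12\right|\to0.$$
*Moreover, w.h.p. play enters a cycle of $N+1$ joint actions with distinct rows and distinct columns. The payoffs in the cycle, listed by step number modulo $N+1$, are within total variation distance $o(1)$ of $N+1$ independent uniform variables on $[0,1]$.*

*Proof* See Appendix A.3. □

Three remarks are in order. First, no improvement in task identification can repair this failure, since the theorem includes $M=1$.

Second, the bound concerns the OL agent and does not apply to every agent. The proof of Proposition 1 shows that $b_2$ identifies the task w.h.p. An agent that then repeats the row containing the largest entry earns that entry, which is $1-o(1)$, from step $N+3$ on. Against this agent, the OL agent has long-run expected regret $1/2-o(1)$ per step.

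Third, the theorem is asymptotic and does not contradict the measurements in [7]. It shows that they do not extrapolate to large $m$, even for a fixed horizon.

### 3.4 Long Memory

**Theorem 2** *Fix $\varepsilon>0$ and let $1\le N\le\infty$ be arbitrary. Under Assumption 1, w.h.p. the OL agent satisfies, simultaneously for all $t\ge1$,*
$$\frac1n\sum_{u=t-n+1}^{t}U(a_u,b_u)\ \ge\ 1-\frac{2L}{n}-\varepsilon,\qquad n=\min(t,N+1).$$

*Proof* See Appendix A.4. □

Thus the long-run average payoff has expectation tending to $1/2$ when $N\le(1/2-\varepsilon)L$, and tends to $1$ in probability when $N/L\to\infty$.

The two theorems also give the coordination time of classical fictitious play ($N=\infty$) in these games. The first $N+1$ steps with memory $N$ are the same as with unbounded memory. Hence the expected payoff is $1/2+o(1)$ at each of the first $(1/2-\varepsilon)L$ steps, while the average payoff over the first $t$ steps tends to $1$ whenever $t/L\to\infty$.

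## 4 Conclusions

On uniformly random square tasks, the prediction guarantee of the online learning approach extends to near-optimal payoff when the shared memory is much larger than $\ln m/\ln\ln m$. When the memory is below half of that value by a constant factor, perfect prediction coexists with the payoff of random play.

We have determined the order of the threshold but not its constant. Theorem 2 improves on random play only when $N$ exceeds about $4L$, and we do not know whether the limiting payoff jumps from $1/2$ to $1$ at $N\sim L/2$. Our error terms decay slowly, and the proofs use the uniform distribution. Other distributions and agents with different memories remain open.

## A Proofs

### A.1 Preliminary Results and Notation

Let $D=1-U$, whose entries are again independent and uniform. The *cost* of an action is the sum of its $D$-entries against the window. The costs of the actions played are
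$$v_t=\sum_{u\in I_t}D(a_t,b_u),\qquad w_t=\sum_{u\in I_t}D(a_u,b_t).$$

We study a *reference process* with a parameter $\sigma\in\{1,2\}$. The column $b_1$ and the distinct rows $a_1,\dots,a_\sigma$ are fixed in advance, and we call these moves *blind*. Every other move minimizes cost. By symmetry, the labels of the blind actions do not matter. Appendix A.2 reduces both theorems to this process.

Put $J_t=I_t\cup\{t\}$ and
$$\Phi_t=\sum_{u,u'\in J_t,\ u\ne u'}D(a_u,b_{u'}).$$
Part (c) below is a version of the estimate of Monderer and Shapley [8].

**Lemma 1**

*(a) For $2\le t\le N+1$, we have $\Phi_t=\Phi_{t-1}+v_t+w_t$.*

*(b) For $t\ge N+2$ and $t'=t-N-1$,*
$$\Phi_{t-1}-\Phi_t=\Big(\sum_{u\in I_t}D(a_{t'},b_u)-v_t\Big)+\Big(\sum_{u\in I_t}D(a_u,b_{t'})-w_t\Big).$$
*Both terms are nonnegative. If $N<\infty$, play is almost surely eventually periodic, with period dividing $N+1$.*

*(c) If $N=\infty$, then $\psi_t=(\Phi_t+2t)/(t(t+1))$ is nonincreasing for $t\ge2$.*

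*Proof* The two identities follow from the definition, using $J_{t-1}=I_t\cup\{t'\}$ in (b). The terms in (b) are nonnegative because both moves at step $t\ge3$ are best responses. By uniqueness, both vanish only if $(a_t,b_t)=(a_{t'},b_{t'})$. For finite $N$, the sequence $\Phi_t$ takes finitely many values, so it is eventually constant.

For (c), comparing a best response with the average of the agent's past actions gives $v_{t+1},w_{t+1}\le(\Phi_t+t)/t$. Hence
$$\Phi_{t+1}+2(t+1)\le(\Phi_t+2t)(t+2)/t.\qquad\square$$

Let $R_t$ and $C_t$ be the sets of rows and columns played by step $t$. An action is *new* at the step where it is first played. Let $\mathcal G_t$ be generated by the actions up to step $t$ and the entries of $D$ on $R_t\times C_t$. Define
$$\Omega_t=\Big\{\xi\in[0,1]^{C_{t-1}}:\ \sum_{u\in I_s}\xi(b_u)>v_s\ \text{ for all }\sigma<s<t\Big\}.$$

**Lemma 2** *Given $\mathcal G_{t-1}$, the following are mutually independent:*

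- *the unplayed rows restricted to $C_{t-1}$, each uniform on $\Omega_t$;*
- *the unplayed columns restricted to $R_{t-1}$, each uniform on the analogous set;*
- *the entries whose row and column are both unplayed, each uniform on $[0,1]$.*

*Proof* Fix a candidate sequence of actions before step $t$, and the entries on its rows and columns $R\times C$. The sequence is the actual play exactly when each prescribed best response beats all alternatives. For alternatives in $R$ or $C$, this is a condition on the fixed entries. For a row outside $R$, it says that the restriction of that row to $C$ lies in $\Omega_t$, and likewise for columns. These conditions involve disjoint sets of entries. □

We use two consequences, stated for rows and valid also for columns. If $\operatorname{vol}\Omega_t\ge1/2$ and $S\subseteq[0,1]^{C_{t-1}}$ is determined by $\mathcal G_{t-1}$, then
$$\mathbb P[\text{some unplayed row lies in }S\mid\mathcal G_{t-1}]\le2m\operatorname{vol}S.\tag{1}$$

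Next, let $h_t=D(a_t,b_t)$ if both actions are new at step $t$, and let $h_t$ be an auxiliary independent uniform variable otherwise. The choice of $(a_t,b_t)$ does not involve the third group in Lemma 2. Therefore
$$h_1,h_2,\dots\ \text{ are independent and uniform on }[0,1].\tag{2}$$

### A.2 Proof of Proposition 1

For $M=1$, play is the reference process with $\sigma=1$. Let $M\ge2$, and condition on $\tau^*$, $a_1$ and $b_1$. Draw a task $\iota$ uniformly and independently. Consider the auxiliary play in which the agent follows the proposal of $\iota$ at step 2 and that of $\tau^*$ afterwards.

Given $\iota$, $U_\iota$ and $U$, this play is fixed. At any given step $t\ge2$, the columns predicted by the remaining tasks are then independent and uniform. Put $t_0=\lceil\ln^2m\rceil$. With probability at least $1-t_0M^2/m$, at each step $2,\dots,t_0$ each remaining task predicts differently from every other task. Also, if $\iota\ne\tau^*$, these two tasks predict differently at step 2 with probability $1-1/m$. Assume that these events hold.

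At step 2 the $M$ proposals are distinct and have equal weights. Distinctness at step 2 is independent of $\iota$, so we may realize the uniform tie-break by selecting $\iota$.

Normalize the weight of $\tau^*$, which never errs, to 1. After step 2, every other task has weight at most $e^{-\gamma_2}\le e^{-\sqrt{\ln2}}<1/2$. Through step $t_0$ no two of these tasks agree, so the proposal of $\tau^*$ wins. After step $t_0$ their total weight is at most
$$e^{-\gamma_2}+M\exp\Big(-\sum_{t=2}^{t_0}\gamma_t\Big)\le e^{-\gamma_2}+M/m<1,$$
so it wins forever. Thus the actual play equals the auxiliary play w.h.p. □

If $\iota=\tau^*$, the auxiliary play is the reference process with $\sigma=1$. Otherwise $a_2$ is uniform and independent of $U$, so apart from the event $a_2=a_1$ it is the reference process with $\sigma=2$. It therefore suffices to prove both theorems for the reference process.

### A.3 Proof of Theorem 1

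The proof has three steps. We first define a time $T$ at which the pattern of Example 1 could break. We then show that $T=\infty$ w.h.p. Finally, we show that the realized payoffs have no influence on the play.

By passing to subsequences, we may assume that $N$ is constant (*Case I*) or that $N\to\infty$ (*Case II*). We use the following parameters.

| | $K$ | $Q$ | $\Pi$ |
|---|---|---|---|
| Case I | $\lceil\ln m\rceil$ | $K^{2N+2}$ | $6NQ^N$ |
| Case II | $\lceil\ln^2N\rceil$ | $K^2$ | $6NQ$ |

For $1\le k\le N$, let
$$z_k=(k!\,K/m)^{1/k},\qquad z=z_N,\qquad \ell=\frac{\ln(m/K)}{N}.$$
The sequence $z_k$ is increasing. In Case I, $z=m^{-1/N+o(1)}$. In Case II, the hypothesis on $N$ gives $\ell\ge(2+\varepsilon)\ln N$, and so $z\le Ne^{-\ell}\le N^{-1-\varepsilon}$. In both cases, for every fixed $c$,
$$\Pi K^cz\to0,\qquad \Pi NK^ce^{-K/2}\to0,\qquad \Pi K/m\to0.\tag{3}$$
Since $z<1$, the part of a unit cube where $k$ given coordinates sum to at most $z_k$ has volume $K/m$.

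The *slot* of a step is its residue modulo $N+1$, taken in $\{1,\dots,N+1\}$. The slot of an action is the slot of the step at which it is new.

**Proposition 2** *In both cases, w.h.p. every best response costs less than $z$, every action is played only in its own slot, and $D(a_t,b_t)\ge z$ for all $t$.*

We prove this in A.3.1–A.3.4.

#### A.3.1 The first failure

An action is *late* if it is new at a step $t\ge N+2$. Each move at such a step is declared either *free* or *rigid*:

- In Case I, all are free.
- In Case II with $\sigma=1$, all are rigid.
- In Case II with $\sigma=2$, row moves in slot $N+1$ and column moves in slot 1 are free. The others are rigid.

In the last case, put
$$r(a)=\sum_{s=2}^ND(a,b_s),\qquad c(b)=\sum_{s=2}^ND(a_s,b).$$

Let $T$ be the first step $t$ at which one of the following happens.

- **F1.** A best response costs at least $z_k$, where $k=|I_t|$.
- **F2.** Some $a\in R_t$ and $b\in C_t$ of the same slot have $D(a,b)\le z$; or $t=\sigma=2$ and $D(a_2,b_1)\le z$.
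- **F3.** (Case II with $\sigma=2$ only.) We have $t\ge N+1$, and either a new row $a$ of slot $N+1$ has $r(a)<(1-K/N)z$, or a new column $b$ of slot 1 has $c(b)<(1-K/N)z$.
- **F4.** A rigid move plays a new action.
- **F5.** The number of late actions is at least $Q$.

This is a stopping time for $(\mathcal G_t)$.

Before $T$, every action is played in its own slot. We prove this by induction. Blind actions are new, so they satisfy the claim. Suppose that a best response at step $t<T$ plays an old action of a different slot $s$. The window contains an action played in slot $s$, which belongs to slot $s$ by induction. Since F2 has not occurred, the best response costs more than $z$. This is F1, a contradiction.

Proposition 2 therefore follows once we show that $\mathbb P[T<\infty]\to0$.

For $t\le T$, each window consists of distinct actions. Call a best response *novel* if its window, as a set, differs from those of all earlier best responses by the same agent. A best response that is not novel repeats an earlier action at the same cost.

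Before $T$, each agent has at most $Q$ actions per slot, and only one in a slot whose moves are rigid. Each agent thus sees at most $N+(N+1)Q^N$ windows in Case I, and at most $N+(N+1)Q$ in Case II. So there are at most $\Pi$ novel moves up to and including step $T$. In Case II, each agent makes at most $Q$ novel moves per slot after step $N+1$.

Whether $t\le T$, and whether a move at step $t$ is novel, are determined by $\mathcal G_{t-1}$. We may therefore sum conditional probability bounds over novel moves.

#### A.3.2 The best unplayed action, and failures F1–F3

Put $\lambda_k(x)=mx^k/k!=K(x/z_k)^k$, $\lambda=\lambda_N$ and $\eta=\Pi Kz$.

**Lemma 3** *At a novel move at step $t\le T$, inequality (1) applies. If $k=|I_t|$ and $Z$ is the least cost of an unplayed action, then for $0\le x\le z_k$,*
$$1-e^{-(\lambda_k(x)-\eta)/2}\ \le\ \mathbb P[Z\le x\mid\mathcal G_{t-1}]\ \le\ 2\lambda_k(x).$$

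*Proof* Consider a row move with window $B$. Since F1 has not occurred, the complement of $\Omega_t$ is covered by at most $\Pi$ sets
$$\Big\{\xi:\sum_{b\in B'}\xi(b)\le z_{|B'|}\Big\},$$
one for each window $B'$ of an earlier best response. Each has volume $K/m$. Hence $\operatorname{vol}\Omega_t\ge1/2$, and (1) gives the upper bound.

For each such $B'$ we have $B\ne B'$ and $|B|\ge|B'|$, so $B$ contains a column outside $B'$. The set for $B'$ therefore meets $\{\sum_{b\in B}\xi(b)\le x\}$ in volume at most $zK/m$. It follows that each unplayed row costs at most $x$ with probability at least $(\lambda_k(x)-\eta)/m$. There are at least $m/2$ such rows, and they are independent. □

By Lemma 3, F1 occurs at $T$ with probability at most $\Pi e^{-(K-\eta)/2}=o(1)$.

For F2, the condition on $D(a_2,b_1)$ has probability $z$. By Lemma 2, pairs of simultaneously new actions contribute at most $(\Pi+2)z$. The remaining possibility is a new best response paired with one of at most $Q$ older actions of its slot. Those actions lie outside the window. Unless F1 occurs, the new action then lies in a set of volume at most $QzK/m$. By (1), these cases contribute at most $2\Pi KQz=o(1)$.

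If F3 occurs without F1, the new action has $N-1$ specified coordinates summing to at most $(1-K/N)z$, and one more coordinate at most $z$. This set has volume at most
$$z\,\frac{((1-K/N)z)^{N-1}}{(N-1)!}\le Ne^{-K/2}\,\frac Km .$$
By (1) and (3), the total probability is $o(1)$.

#### A.3.3 Rigid moves do not change

We now bound F4, so we are in Case II. A rigid move in slot $N+1$ has the same window as at step $N+1$, and is not novel. Consider rigid row moves in a slot $s\le N$. Put
$$j=N+1-s,\qquad y_s=\min(j\ell,N).$$
Since $\ell\ge2\ln N$, for every fixed $c>0$,
$$\sum_{s=1}^Ne^{-cy_s}\le\sum_{j\ge1}N^{-2cj}+Ne^{-cN}=O(N^{-2c}).\tag{4}$$

We claim that w.h.p., for all $s\le N$ and all such moves up to step $T$,
$$\text{the cost of }a_s\text{ is at most }z\Big(1-\frac{y_s}{4N}\Big).\tag{5}$$

Let $\mu_k=(K/m)^{1/k}$ and $\mu=\mu_N$. Then
$$z_k/k\le\mu_k,\qquad \mu\le ez/N,\qquad \frac{z_{N-i}}{z}\le\frac{\mu_{N-i}}{\mu}\le e^{-i\ell/N}\quad(0\le i<N).\tag{6}$$

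Fix $s$. Set $X_u=D(a_s,b_u)$ if $u\le T$, the column move at step $u$ has $a_s$ in its window, and $b_u$ is new and costs less than $z_k$, where $k=|I_u|$. Set $X_u=0$ otherwise. By (1),
$$\mathbb P[X_u>x\mid\mathcal G_{u-1}]\le2K(1-x/z_k)_+^k\le2Ke^{-x/\mu_k}.\tag{7}$$
Integration gives $\mathbb E[e^{X_u/(2\mu_k)}\mid\mathcal G_{u-1}]\le3K$. Since $\mu_k\le\mu$, Jensen's inequality gives
$$\mathbb E[e^{X_u/(2\mu)}\mid\mathcal G_{u-1}]\le(3K)^{\mu_k/\mu}.$$

By (6), $\sum_{k=s}^N\mu_k/\mu\le\min(j,1+N/\ell)\le1+y_s/\ell$. Iterated conditioning and Markov's inequality now yield
$$\mathbb P\Big[\sum_{u=s+1}^{N+1}X_u>\frac{\mu y_s}{24}\Big]\le(3K)^{1+y_s/\ell}e^{-y_s/48}\le e^{-y_s/50}.$$
The last step holds uniformly in $s$, because $\ell,y_s\ge2\ln N$ and $\ln K=o(\ln N)$.

There are at most $Q$ free novel column moves. By (7), the probability that one of them has $X_u>\mu y_s/24$ is at most $2KQe^{-y_s/24}$. By (4), w.h.p. neither of these two exceptional events occurs for any $s$.

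The cost of $a_s$ then has three parts.

- *The columns $b_u$ with $u<s$.* If $s>\sigma$, they contribute at most $v_s<z_{N-j}\le ze^{-y_s/N}\le z(1-y_s/(2N))$. If $s=1$, there are none. If $s=\sigma=2$, the column $b_1$ is not in the window, because $D(a_2,b_1)>z$ prevents it from being replayed before $T$.
- *The columns $b_u$ with $s<u\le N+1$.* They contribute at most $\mu y_s/24$.
- *At most one late column.* It was introduced by a free move whose window contained $a_s$, so it contributes at most $\mu y_s/24$.

Since $\mu y_s/12\le zy_s/(4N)$, this proves (5).

Under (5), a new row can be played only if $Z\le z(1-y_s/(4N))$. By Lemma 3 and (4), the total probability of these events is at most
$$2KQ\sum_se^{-y_s/4}=o(1).$$

Rigid column moves are handled by exchanging the agents. Here $s\ge\sigma$, so all rows $a_u$ with $u>s$ are best responses and (7) applies to them. The first part of the cost is empty for $s=1$, and is at most $w_s<z_{s-1}$ otherwise. The only possible late action in the window is the row of slot $N+1$. Hence F4 has probability $o(1)$.

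#### A.3.4 Free moves introduce few actions

Before $T$, late actions come only from free moves. If there are no free moves, F5 cannot occur at $T$. Otherwise, let $\Pi'$ bound the number of free novel moves up to $T$, and let $\Delta$ bound $\Phi_{N+2}-\Phi_t$ for $N+2\le t<T$. We also choose a cutoff $x_0$.

In Case I, $\Phi_{N+2}\le\sum_{t=3}^{N+2}(v_t+w_t)\le2Nz$ whenever $T>N+2$. We take
$$\Pi'=\Pi,\qquad \Delta=2Nz,\qquad x_0=zK^{-2N}.$$

In Case II, let $a$ be the current row of slot $N+1$ and $b$ the current column of slot 1. For $N+2\le t<T$, the only part of $\Phi_t$ that changes is $r(a)+c(b)+D(a,b)$. At $t=N+2$ this part is at most $v_{N+1}+w_{N+2}<2z$. It is always at least $2(1-K/N)z$, since F3 has not occurred and $c(b_1)>z$. We take
$$\Pi'=2Q,\qquad \Delta=2Kz/N,\qquad x_0=zK^{-2/N}.$$

In both cases put $\delta=x_0/(2N)$. By (3), $\eta\le\lambda(x_0)/4$.

Consider a free novel move at a step $t$ with $N+3\le t\le T$. Let $x$ be the smaller of $z$ and the least cost of a previously played action. It is determined by $\mathcal G_{t-1}$. Call the move a *success* if $Z\le x$, and a *large success* if $Z\le x-\delta$.

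Before $T$, every such move that introduces an action is a success. By Lemma 1(b), every large success contributes at least $\delta$ to the decrease of $\Phi$. So there are at most $\Delta/\delta+2$ large successes, counting step $T$.

If $x<x_0$, a success has conditional probability at most $2\lambda(x_0)$. If $x\ge x_0$, then
$$\lambda(x-\delta)\ge\Big(1-\frac1{2N}\Big)^N\lambda(x)\ge\frac{\lambda(x)}2.$$
By Lemma 3, a large success then has conditional probability at least
$$1-e^{-\lambda(x)/8}\ge\tfrac1{20}\min(1,2\lambda(x)),$$
which is at least one twentieth of that of a success. The expected number of successes is therefore at most
$$2\Pi'\lambda(x_0)+20(\Delta/\delta+2).$$

This is $O(K^{2N+1})$ in Case I and $O(K)$ in Case II, so it is $o(Q)$ in both. Failure F5 requires at least $Q-4$ successes, since steps $N+2$ and $T$ introduce at most four actions. By Markov's inequality it has probability $o(1)$. This completes the proof of Proposition 2. □

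#### A.3.5 The realized payoffs

Let $\mathcal E$ be the event of Proposition 2, and let $\bar D=\min(D,z)$ entrywise.

Suppose that $D$ satisfies $\mathcal E$ and that $D'$ has the same truncation. A cost below $z$ is the same under both matrices, and a cost of at least $z$ under $D$ is at least $z$ under $D'$. By induction, both matrices produce the same play, and $D'$ also satisfies $\mathcal E$. Thus $\bar D$ determines whether $\mathcal E$ holds and, if it does, determines the whole play.

Given $\bar D$, the entries with $\bar D=z$ are independent and uniform on $[z,1]$. On $\mathcal E$, every played entry is of this kind. Hence, for every $t$,
$$\left|\mathbb E[U(a_t,b_t)]-\tfrac12\right|\le z+\mathbb P[\mathcal E^c].$$

By Lemma 1(b), play is eventually periodic with period dividing $N+1$. On $\mathcal E$, different slots use different rows and different columns. The period is therefore exactly $N+1$, and the payoffs in the cycle are conditionally independent and uniform on $[0,1-z]$. The total variation distance in the theorem is at most $(N+1)z+\mathbb P[\mathcal E^c]=o(1)$. □

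### A.4 Proof of Theorem 2

We first show that, with unbounded memory, best responses remain cheap for much longer than $L$ steps. Lemma 1 turns this into a bound on $\Phi_t$ for all later times and all memories. We then show that a small value of $\Phi_t$ leaves room for only a few poor payoffs.

#### A.4.1 Best responses remain cheap

Put
$$k=\lfloor L/3\rfloor,\qquad t_1=\Big\lfloor\frac{k\ln\ln k}{16}\Big\rfloor,\qquad \rho=\frac4{\sqrt{\ln k}}.$$
Then $t_1/L\to\infty$, $t_1\le\ln m$ and $\rho\to0$.

**Proposition 3** *If $N=\infty$, then w.h.p. $v_t,w_t\le\rho$ for all $3\le t\le t_1$.*

*Proof* We build a mixture of early actions that remains a cheap response.

*The mixture.* The first $k$ steps are the same as with memory $k$. For that memory, Proposition 2 applies with $z\le2km^{-1/k}\le2k^{-2}$. So w.h.p. the first $k$ rows are distinct, the first $k$ columns are distinct, and $v_t,w_t\le2k^{-2}$ for $3\le t\le k$. In particular, $D(a_s,b_s)=h_s$ for $s\le k$, and $D(a_s,b_u)\le2k^{-2}$ for distinct $s,u\le k$ with $\max(s,u)\ge3$.

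For $3\le s\le k$, let
$$q_s=\frac1{\max(h_s,k^{-1/2})},\qquad H=\sum_{s=3}^kq_s,\qquad p_s=\frac{q_s}H.$$
By (2), the $q_s$ are independent, with mean $1+\frac12\ln k$ and second moment at most $2\sqrt k$. By Chebyshev's inequality, w.h.p. $H\ge\frac13k\ln k$. Then $p_s\le k^{-1/2}$ and $p_sh_s\le3/(k\ln k)$.

Define
$$f(b)=\sum_{s=3}^kp_sD(a_s,b),\qquad g(a)=\sum_{s=3}^kp_sD(a,b_s).$$
The bounds above give
$$f(b_u),\ g(a_u)\le\frac4{k\ln k}\qquad(u\le k).\tag{8}$$
A best response costs no more than the mixture $p$, so
$$v_t\le\sum_{u<t}f(b_u),\qquad w_t\le\sum_{u<t}g(a_u)\qquad(t>k).\tag{9}$$

*New actions.* We claim that w.h.p., for all $k<t\le t_1$,
$$\begin{aligned}a_t\text{ new and }v_t\le1&\ \Longrightarrow\ g(a_t)\le8v_t/k,\\ b_t\text{ new and }w_t\le1&\ \Longrightarrow\ f(b_t)\le8w_t/k.\end{aligned}\tag{10}$$
We prove this for rows. The proof for columns is the same.

For a fixed nonempty sequence of columns, with repetitions allowed, let $G$ be the distribution function of the cost of a row. Applying $G$ to the costs of the $m$ rows gives independent uniform variables. Put $K'=\ln^3m$. The least of these variables exceeds $K'/m$ with probability at most $e^{-K'}$. There are at most $(m+1)^{\ln m}$ sequences of length at most $\ln m$. Writing $G_t$ for the function of the window at step $t$, we conclude that w.h.p.
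$$G_t(v_t)\le K'/m\qquad(\sigma<t\le t_1).\tag{11}$$

Now fix $t\in(k,t_1]$ and condition on $\mathcal G_{t-1}$. Assume the properties of the first $k$ steps stated above, and (11) at all earlier steps. These assumptions are determined by $\mathcal G_{t-1}$, and they give $\operatorname{vol}\Omega_t\ge1-t_1K'/m\ge1/2$.

Let $n_b\ge1$ be the number of times that $b\in C_{t-1}$ has been played. Let $x^*$ be the largest $x\le1$ with $G_t(x)\le K'/m$. The simplex
$$S=\Big\{\xi\ge0:\sum_bn_b\xi(b)\le x^*\Big\}$$
lies in the unit cube and has volume at most $K'/m$. A new row that satisfies $v_t\le1$ and (11) lies in $S$.

For $\xi$ uniform on $S$, the vector $(n_b\xi(b))_b$ divided by its sum has the law of $(E_b)_b/\sum_bE_b$, where the $E_b$ are independent standard exponential variables. So the fraction of $S$ on which $\sum_sp_s\xi(b_s)>(8/k)\sum_bn_b\xi(b)$ is at most
$$\mathbb P\Big[\sum_sp_sE_{b_s}>4\Big]+\mathbb P\Big[\sum_bE_b<k/2\Big].$$

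With $\theta=\sqrt k/2$, we have $\theta p_s\le1/2$, and so
$$\mathbb E\,e^{\theta\sum_sp_sE_{b_s}}=\prod_s(1-\theta p_s)^{-1}\le e^{2\theta}.$$
The first probability is therefore at most $e^{-\sqrt k}$. The second is at most $e^{k/2}2^{-k}\le e^{-\sqrt k}$, since $|C_{t-1}|\ge k$. By (1), the total probability of a violation is at most $4t_1K'e^{-\sqrt k}+o(1)=o(1)$. This proves (10).

*Growth of the costs.* Let $A_t=(4/\ln k)(1+8/k)^{t-k}$. For $t\le t_1$ we have $A_t\le\rho\le1$. We show by induction that
$$\sum_{u\le t}f(b_u)\le A_t,\qquad\sum_{u\le t}g(a_u)\le A_t\qquad(k\le t\le t_1).$$

The case $t=k$ is (8). Suppose that the bounds hold at $t-1\ge k$. By (9), $v_u,w_u\le A_{t-1}\le1$ for all $k<u\le t$. Apply (8) or (10) at the step where $b_t$ was first played. Either gives $f(b_t)\le8A_{t-1}/k$, and likewise $g(a_t)\le8A_{t-1}/k$. This completes the induction, and (9) gives the proposition. □

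#### A.4.2 A bound on the potential

For $N=\infty$, Proposition 3 and Lemma 1(a) give $\Phi_t\le2+2\rho t$ for $t\le t_1$. Hence $\Phi_t/t^2=o(1/L)$ uniformly for $L\le t\le t_1$. For $t\ge t_1$, Lemma 1(c) gives
$$\frac{\Phi_t}{t^2}\le2\psi_{t_1}\le\frac{2\Phi_{t_1}}{t_1^2}+\frac4{t_1}=o(1/L).$$

For arbitrary $N$, put $n=\min(t,N+1)$. Then $\Phi_t\le\Phi_n$ by Lemma 1(b), and $\Phi_n$ is the same as with unbounded memory. So there is a deterministic $\beta=\beta(m)\to0$ such that, w.h.p.,
$$\Phi_t\le\beta n^2/L\quad\text{for all }t\text{ with }n\ge L.\tag{12}$$

#### A.4.3 From the potential to the payoffs

The last ingredient is a standard first-moment bound.

**Lemma 4** *Let $d=\lceil(2+\varepsilon/2)L\rceil$. W.h.p. there are no distinct rows $a'_1,\dots,a'_d$ and distinct columns $b'_1,\dots,b'_d$ with $\sum_{i\ne j}D(a'_i,b'_j)\le L$.*

*Proof* Put $d'=d(d-1)$, so that $d'\ge eL^2$. A sum of $d'$ independent uniform variables is at most $L$ with probability at most $L^{d'}/d'!\le L^{-d'}$. The expected number of such configurations is therefore at most
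$$m^{2d}L^{-d'}=\exp\big(d\,(2\ln m-(d-1)\ln L)\big).$$
This tends to zero, because $L\ln L=(1-o(1))\ln m$. □

Assume (12) and the conclusion of Lemma 4. Fix any $t$, and let
$$B=\{u\in J_t:D(a_u,b_u)>\varepsilon\}.$$
We claim that $|B|\le\max\{(2+\varepsilon)L,\ \varepsilon n\}$.

Suppose not. Then $n\ge L$, so (12) applies. Average over the subsets of $B$ of size $d_1=\lceil(2+\varepsilon)L\rceil$. Some such subset $B'$ satisfies
$$\sum_{u,u'\in B',\ u\ne u'}D(a_u,b_{u'})\le\Big(\frac{d_1}{|B|}\Big)^2\Phi_t\le\frac{\beta d_1^2}{\varepsilon^2L}=o(L).\tag{13}$$

If a step $u\in B'$ shares its row with another step $u'\in B'$, then $D(a_{u'},b_u)=D(a_u,b_u)>\varepsilon$ is a term of (13). Different steps $u$ give different terms, so there are only $o(L)$ such steps. The same holds for shared columns.

After deleting all these steps, at least $d$ remain. They have distinct rows and distinct columns, and their off-diagonal sum is $o(L)$. This contradicts Lemma 4 and proves the claim.

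For $n\ge2L$, the claim gives
$$\frac1n\sum_{u\in J_t}D(a_u,b_u)\le\varepsilon+\frac{|B|}n\le\frac{2L}n+2\varepsilon .$$
For $n<2L$ the final bound is trivial. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 2. □
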